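\documentclass[10pt]{article}
\usepackage[a4paper]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic,float,enumitem}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\N}{\mathcal N}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{arg\,min}
\allowdisplaybreaks

\title{An Optimal Universal Parameter-Free Method for Game Stationarity\\ in Composite Nonconvex--Concave Minimax Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
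\begin{document}
\maketitle

\begin{abstract}
We study composite nonconvex--concave minimax problems whose primal gradient is Lipschitz continuous and whose dual gradient is only H\"older continuous, with exponent $\nu\in(0,1]$. We give a first-order method that finds a point that is $\epsilon$-stationary in both variables within $O(\epsilon^{-5(1+\nu)/(1+3\nu)})$ operations. Its only inputs are a starting point and $\epsilon$, and it stops by a computable test. The parameter-free $O(\epsilon^{-5/2})$ theorem of Ke, Mei and Zhang is the case $\nu=1$, where our bound is also sharper because it adapts to the Lipschitz constants of the separate blocks. We then prove a matching lower bound for all deterministic methods and every $\nu\in(0,1]$. For $\nu<1$, the optimal complexity is polynomially larger than the product of the primal and dual stationarity complexities, in contrast with the smooth case.
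\end{abstract}

\noindent\textbf{Keywords:} Minimax optimization, game stationarity, universal methods, H\"older continuity, accumulative regularization, lower bounds.

\medskip
\noindent\textbf{Mathematics Subject Classification:} 90C47, 90C26, 90C60, 65K05.

\section{Introduction}
This paper is concerned with the problem
\begin{equation}\label{eq:ncc}
\min_x\max_y\{H(x,y):=h(x,y)+p(x)-q(y)\}.
\end{equation}
Write $\X=\dom p\subseteq\R^m$ and $\Y=\dom q\subseteq\R^n$, and fix a starting point $(x^0,y^0)\in\X\times\Y$. Our standing hypotheses are as follows.

\begin{assumption}\label{ass}
\begin{enumerate}[label=(\roman*)]
\item The functions $p$ and $q$ are proper, closed and convex, with computable proximal operators.
\item The diameter of $\Y$ is at most $D$, where $D\ge1$.
\item The function $h$ is differentiable at every point of $\X\times\Y$, and $h(x,\cdot)$ is concave on $\Y$ for each $x\in\X$. There are $L_x,L_{xy},M>0$ and $\nu\in(0,1]$ such that, for all $x,x'\in\X$ and $y,y'\in\Y$,
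\begin{align*}
\norm{\nabla_xh(x,y)-\nabla_xh(x',y')}&\le L_x\norm{x-x'}+L_{xy}\norm{y-y'},\\
\norm{\nabla_yh(x,y)-\nabla_yh(x,y')}&\le M\norm{y-y'}^\nu.
\end{align*}
\item The function $\Phi(x)=\max_yH(x,y)$ satisfies $\Phi(x^0)-\inf_{\X}\Phi\le\Delta<\infty$.
\end{enumerate}
\end{assumption}

Problems of this form arise in robust learning, where $x$ is a model and $y$ reweights or perturbs the data~\cite{rafique}. Exponents $\nu<1$ occur as soon as the adversary pays a penalty such as $\norm{By-b}_{1+\nu}^{1+\nu}$. The gradient of this penalty is not Lipschitz, and for a general matrix $B$ it has no simple proximal operator, so it cannot be moved into $q$.

The smooth case, in which $\nabla h$ is $L$-Lipschitz, is well understood. Proximal point schemes with a regularized dual~\cite{thek,lin,kong,olr} lead to $\epsilon$-stationarity in both variables, also called game stationarity, after $O(\epsilon^{-5/2})$ gradient evaluations up to logarithmic factors. Ke, Mei and Zhang~\cite{kmz} removed these factors for problem~\eqref{eq:ncc}. Their parameter-free method has complexity
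\begin{equation}\label{eq:kmz}
O\Big(1+\sqrt{\frac{LD}{\epsilon}}\Big(1+\frac{L\Delta}{\epsilon^2}+\frac{LD}{\epsilon}\Big)\Big).
\end{equation}
For indicator functions $p,q$ and known constants, the same leading term was obtained by Pan, Zheng and Li~\cite{pzl} and by Zhang, Xu and So~\cite{zxs}. These two papers also prove matching lower bounds, for deterministic and for projected zero-respecting methods, respectively. Stationarity of the Moreau envelope of $\Phi$ is a different criterion, with complexity $\Theta(\epsilon^{-3})$~\cite{pzl,zxs,wgy}, and is not studied here.

The exponent in~\eqref{eq:kmz} therefore cannot be lowered. However, these gradient complexity bounds all require a Lipschitz dual gradient. In convex minimization, Nesterov's universal methods~\cite{nesterov} dispense with this requirement: one algorithm is optimal for every H\"older exponent without being told the exponent. We establish such a result for game stationarity.

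The correct exponent is not the obvious one. Ostrovskii, Lowy and Razaviyayn~\cite{olr} observed that the smooth bound is the product of $\epsilon^{-2}$, the cost of primal stationarity at a fixed $y$, and $\epsilon^{-1/2}$, the cost of dual stationarity at a fixed $x$. Under Assumption~\ref{ass} the latter cost has order $\epsilon^{-2/(1+3\nu)}$; see Remark~\ref{rem:product}. We show that the optimal complexity is instead
\[
\Theta\big(\epsilon^{-2-\frac{3-\nu}{1+3\nu}}\big)=\Theta\big(\epsilon^{-\frac{5(1+\nu)}{1+3\nu}}\big),
\]
so the product rule fails for every $\nu<1$. Our contributions are the following.
\begin{itemize}
\item We give a method that attains this complexity, with no logarithmic factor in the leading term and no knowledge of $\nu,M,L_x,L_{xy},D$ or $\Delta$ (Theorem~\ref{thm:main}). Under the hypotheses of~\cite{kmz}, its bound is never of larger order than~\eqref{eq:kmz}, and it replaces the factor $L^{3/2}$ in the leading term by $L_x\sqrt M+L_{xy}\sqrt{L_x}$. This dependence on the blocks was obtained in~\cite{olr} with known constants and extra logarithms.
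\item We prove that no deterministic method based on evaluations of $h$, $\nabla h$ and the proximal operators has a better exponent (Theorem~\ref{thm:lower}). For $\nu<1$, $L_{xy}\ge L_x$ and small $\epsilon$, the two bounds agree in all problem constants, up to a factor that depends only on $\nu$.
\end{itemize}

Subsection~\ref{sec:notation} fixes the notation. Section~\ref{sec:scsc} develops solvers for the strongly convex--strongly concave (SCSC) subproblems. Section~\ref{sec:ncc} presents the method for~\eqref{eq:ncc} and the lower bound. All proofs are collected in Section~\ref{sec:proofs}.

\subsection{Notation and preliminaries}\label{sec:notation}
Unless marked otherwise, norms are Euclidean. We write $a_+=\max\{a,0\}$, componentwise for vectors, and $\prox_g(u)=\argmin_v\{g(v)+\frac12\norm{v-u}^2\}$. An \emph{operation} is one evaluation of $h$, $\nabla h$, $\prox_{\gamma p}$ or $\prox_{\gamma q}$, for any $\gamma>0$. In the theorems and proofs, $O(\cdot)$ hides absolute constants and $O_\nu(\cdot)$ hides constants that depend only on $\nu$.

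The functions $h(\cdot,y)$ and $h(x,\cdot)$ are Lipschitz on bounded subsets of $\X$ and $\Y$. Hence $p+h(\cdot,y)$ and $q-h(x,\cdot)$ are closed, and the minima and maxima below are attained. We use the same criterion as~\cite{kmz}.

\begin{definition}\label{def}
A pair $(x,y)\in\X\times\Y$ is \emph{$\epsilon$-stationary} for~\eqref{eq:ncc} if
\[
\dist(0,\nabla_xh(x,y)+\partial p(x))\le\epsilon,\qquad \dist(0,\nabla_yh(x,y)-\partial q(y))\le\epsilon.
\]
\end{definition}

\section{Universal methods for strongly convex--strongly concave subproblems}\label{sec:scsc}
Let $\beta,\lambda>0$ and $\bar x\in\R^m$, and let $Q$ be the sum of $q$ and a quadratic function whose Hessian is $\lambda$ times the identity. This section treats
\begin{equation}\label{eq:sub}
\min_x\max_y\{G(x,y):=h(x,y)+p(x)+\beta\norm{x-\bar x}^2-Q(y)\}.
\end{equation}
We call $e=(e_x,e_y)$ a \emph{residual} of~\eqref{eq:sub} at $(x,y)$, with primal part $e_x$ and dual part $e_y$, if
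\[
e_x\in\nabla_xh(x,y)+2\beta(x-\bar x)+\partial p(x),\qquad e_y\in\partial Q(y)-\nabla_yh(x,y).
\]
Define $P_y(x)=\prox_{p/(2\beta)}\big(\bar x-\nabla_xh(x,y)/(2\beta)\big)$. By the optimality condition of this step, for all $y'\in\Y$,
\begin{equation}\label{eq:pres}
\nabla_xh(P_y(x),y')-\nabla_xh(x,y)\quad\text{is a primal residual at }(P_y(x),y').
\end{equation}

Suppose that $\beta\ge L_x$. Then $G(\cdot,y)$ is $\beta$-strongly convex, and $P_y$ is a $\frac12$-contraction whose fixed point is the minimizer $x(y)$ of $G(\cdot,y)$. The function $\psi(y)=\min_xG(x,y)$ is $\lambda$-strongly concave and has a maximizer $y^*$. We measure errors by
\[
S(x,y)=G(x,y)-\psi(y),\qquad E(x,y)=\psi(y^*)-\psi(y)+S(x,y).
\]
Since $L_x$ is unknown, the solvers must also stop quickly when $\beta<L_x$. For every $\beta>0$, their cost will be expressed through
\[
\N(\beta,\lambda,\delta)=1+\frac{L_{xy}}{\sqrt{\beta\lambda}}+\Big(\frac{M^2}{\lambda^{1+\nu}\delta^{1-\nu}}\Big)^{\frac1{1+3\nu}}.
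\]

\subsection{A universal accelerated method for SCSC problems}\label{sec:acc}
As in~\cite{thek,olr}, we accelerate in the dual variable. The dual update is a similar-triangles step~\cite{gn}, and its line search allows an additive slack as in~\cite{nesterov}. By including $S$ in the potential function, we need only four primal steps per dual step. We write $P_w^4$ for the fourfold composition of $P_w$.

\begin{algorithm}[H]
\caption{A universal accelerated method for problem~\eqref{eq:sub}}\label{alg:acc}
\begin{algorithmic}[1]
\REQUIRE The data $\beta,\bar x,Q,\lambda$, a point $(x_0,y_0)\in\X\times\Y$, and a tolerance $\delta>0$.
\STATE Set $v_0=y_0$ and $\theta=1/2$.
\FOR{$k=0,1,\ldots$}
\STATE Compute $w=(1-\theta)y_k+\theta v_k$, $x_{k+1}=P_w^4(x_k)$, and
\begin{align*}
v_{k+1}&=\argmin_v\Big\{Q(v)-\ip{\nabla_yh(x_{k+1},w)}{v}+\frac{(1-\theta)\lambda}{2\theta}\norm{v-v_k}^2\Big\},\\
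y_{k+1}&=(1-\theta)y_k+\theta v_{k+1},\qquad (g_x,g_y)=\nabla h(x_{k+1},w)-\nabla h(x_{k+1},y_{k+1}).
\end{align*}
\STATE Halve $\theta$ and repeat step 3 unless
\begin{equation}\label{eq:ls}
\ip{g_y}{y_{k+1}-w}+\frac2\beta\norm{g_x}^2\le\frac\lambda4\norm{v_{k+1}-v_k}^2+\frac{\theta\delta}2.
\end{equation}
\STATE Set $\theta_k=\theta$. If $\sum_{i=0}^k\theta_i\ge5$, output $(x_{k+1},y_{k+1})$ and stop.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Computing $v_{k+1}$ takes one proximal evaluation of $q$. The next result is proved in Subsection~\ref{pf:acc}.

\begin{theorem}\label{thm:acc}
Let Assumption~\ref{ass} hold. For every $\beta>0$, Algorithm~\ref{alg:acc} stops after $O(\N(\beta,\lambda,\delta))$ operations with a point $(x,y)\in\X\times\Y$. If $\beta\ge L_x$ and $E(x_0,y_0)\le32\delta$, then $E(x,y)\le\delta$.
\end{theorem}

\subsection{An accumulative regularization method for SCSC problems}\label{sec:ar}
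We now convert a small value of $E$ into a small computed residual. Take $Q=Q_0:=q+\frac\mu2\norm{\cdot-y^0}^2$ with $\mu>0$, and put
\[
\norm e_*^2=\norm{e_x}^2/\beta+\norm{e_y}^2/\mu.
\]
We use accumulative regularization~\cite{az,loz}, which was applied to minimax problems in~\cite{kmz} and to convex minimization under H\"older conditions in~\cite{jl,pell}. Here only the dual variable is regularized further. The schedule
\[
\lambda_j=2^j\mu,\qquad \delta_j=2^{-j}(j+1)^{-4}\delta
\]
keeps the accumulated bias and the total cost under control for every $\nu>0$.

\begin{algorithm}[H]
\caption{An accumulative regularization method for problem~\eqref{eq:sub} with $Q=Q_0$}\label{alg:ar}
\begin{algorithmic}[1]
\REQUIRE The data $\beta,\bar x,\mu$, a point of $\X\times\Y$ with a residual $r$ there, and a tolerance $\delta>0$.
\STATE For $i=\lceil\log_2(1+\norm r_*^2/\delta)\rceil,\ldots,1,0$, replace the current point by the output of Algorithm~\ref{alg:acc} started there with $Q=Q_0$ and tolerance $2^i\delta$. Call the result $(x_0,y_0)$, and set $\omega_0=0$.
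\FOR{$j=0,1,\ldots$}
\STATE Compute $\hat x=P_{y_j}(x_j)$, $\hat y=\argmin_y\{Q_j(y)-\ip{\nabla_yh(\hat x,y_j)}y\}$, and $(g_x,g_y)=\nabla h(\hat x,y_j)-\nabla h(\hat x,\hat y)$.
\STATE Output $(\hat x,\hat y)$ and $e=\big(\nabla_xh(\hat x,\hat y)-\nabla_xh(x_j,y_j),\ g_y-\nabla\omega_j(\hat y)\big)$, and stop, if
\begin{equation}\label{eq:stop}
\norm{g_x}^2\le\frac{\beta\lambda_j}8\norm{\hat y-y_j}^2\quad\text{and}\quad\norm{g_y}\le\frac{\lambda_j}8\norm{\hat y-y_j}+\sqrt{\mu\delta}.
\end{equation}
\STATE Set $\omega_{j+1}=\omega_j+\frac{\lambda_j}2\norm{\cdot-y_j}^2$ and $Q_{j+1}=Q_0+\omega_{j+1}$. Let $(x_{j+1},y_{j+1})$ be the output of Algorithm~\ref{alg:acc} started at $(x_j,y_j)$ with $Q=Q_{j+1}$, $\lambda=\lambda_{j+1}$ and tolerance $\delta_{j+1}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The proof of the following guarantee is in Subsection~\ref{pf:ar}.

\begin{theorem}\label{thm:ar}
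Let Assumption~\ref{ass} hold. For every $\beta>0$, Algorithm~\ref{alg:ar} stops after
\[
O_\nu\big(\N(\beta,\mu,\delta)\log(2+\norm r_*^2/\delta)\big)
\]
operations, and $e$ is a residual at $(\hat x,\hat y)$ of~\eqref{eq:sub} with $Q=Q_0$. If $\beta\ge L_x$, then $\norm e_*^2\le314\delta$.
\end{theorem}

\begin{remark}\label{rem:product}
If $h$ does not depend on $x$, then $L_{xy}$ can be taken arbitrarily small. Choosing $\mu$ of order $\epsilon/D$ and $\delta$ of order $\epsilon D$ then gives dual $\epsilon$-stationarity in $O_\nu(1+(MD^\nu/\epsilon)^{2/(1+3\nu)})$ operations, up to the logarithm. This is the dual cost quoted in the introduction.
\end{remark}

\section{Optimal complexity of nonconvex--concave minimax optimization}\label{sec:ncc}
\subsection{A universal parameter-free proximal point method}\label{sec:pp}
The outer loop follows~\cite[Section~3]{kmz}. From that paper we take the model test, the radius test, the estimate of the first residual, and the idea of charging the inner logarithm to the outer descent. A \emph{run} starts from $(x^0,y^0)$ with fixed estimates $\beta$ of $L_x$ and $\hat D$ of $D$. It either produces the answer or doubles one of the estimates.

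\begin{algorithm}[H]
\caption{A universal parameter-free method for problem~\eqref{eq:ncc}}\label{alg:pp}
\begin{algorithmic}[1]
\REQUIRE $(x^0,y^0)\in\X\times\Y$ and $\epsilon>0$.
\STATE Set $\beta=\epsilon$ and $\hat D=1$.
\STATE Start a run: set $\mu=\epsilon/(4\hat D)$, $\bar\delta=\epsilon^2/(64\beta)$, $x^1=x^0$, and
\begin{gather*}
\hat x=\prox_{p/(2\beta)}\big(x^0-\nabla_xh(x^0,y^0)/(2\beta)\big),\qquad \hat y=\prox_{q/\mu}\big(y^0+\nabla_yh(\hat x,y^0)/\mu\big),\\
r=\big(\nabla_xh(\hat x,\hat y)-\nabla_xh(x^0,y^0),\ \nabla_yh(\hat x,y^0)-\nabla_yh(\hat x,\hat y)\big).
\end{gather*}
\FOR{$t=1,2,\ldots$}
\STATE Apply Algorithm~\ref{alg:ar} with $\bar x=x^t$, initial point $(\hat x,\hat y)$, residual $r$ and tolerance $\bar\delta/314$. Let $(x^{t+1},y^{t+1})$ and $e$ be its output, and put $d^t=x^{t+1}-x^t$.
\STATE Double $\beta$ and go to step 2 unless $\norm e_*^2\le\bar\delta$ and
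\begin{equation}\label{eq:model}
h(x^t,y^{t+1})\ge h(x^{t+1},y^{t+1})-\ip{\nabla_xh(x^{t+1},y^{t+1})}{d^t}-\frac\beta2\norm{d^t}^2.
\end{equation}
\STATE If $\norm{y^{t+1}-y^0}>\hat D$, double $\hat D$ and go to step 2.
\STATE If $\norm{d^t}\le\epsilon/(4\beta)$, output $(x^{t+1},y^{t+1})$ and stop.
\STATE Set $(\hat x,\hat y)=(x^{t+1},y^{t+1})$ and $r=e-(2\beta d^t,0)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Our main upper bound, proved in Subsection~\ref{pf:pp}, involves the quantities
\[
K=L_{xy}\sqrt{\frac D{L_x\epsilon}}+\Big(\frac{M^2D^{1+\nu}L_x^{1-\nu}}{\epsilon^{3-\nu}}\Big)^{\frac1{1+3\nu}},\qquad
Z=2+\frac{(L_x+L_{xy}+M)D}\epsilon+\frac{L_x\Delta}{\epsilon^2}.
\]

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold, and let $0<\epsilon\le\min\{L_x,L_{xy}^2/L_x\}$. Then Algorithm~\ref{alg:pp} outputs an $\epsilon$-stationary point of~\eqref{eq:ncc}. The total number of operations over all runs is
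\begin{equation}\label{eq:main}
O_\nu\Big(K\,\frac{L_x(\Delta+\epsilon D)}{\epsilon^2}+\Big(K+\frac{L_{xy}\sqrt D}\epsilon\Big)\log^2Z\Big).
\end{equation}
For fixed problem data, this is of order $\epsilon^{-5(1+\nu)/(1+3\nu)}$ as $\epsilon\to0$.
\end{theorem}

\begin{remark}
\begin{enumerate}[label=(\roman*)]
\item The algorithm uses none of the constants, so~\eqref{eq:main} holds simultaneously for all valid choices of them and of $\nu$.
\item The setting of~\cite[Theorems~4 and~5]{kmz} is that $\nabla h$ is $L$-Lipschitz and $\epsilon<32L$. Take $\nu=1$ and $L_x=L_{xy}=M=32L$, and put $a=32L\Delta/\epsilon^2$ and $b=32LD/\epsilon\ge1$. Then $K=2\sqrt b$ and $\log^2Z=O(\sqrt{a+b})$. Thus~\eqref{eq:main} is $O(\sqrt b\,(a+b))$, which recovers~\eqref{eq:kmz}.
\item For $\nu=1$ and general constants, the leading term is $(L_x\sqrt M+L_{xy}\sqrt{L_x})\sqrt D\,\Delta\,\epsilon^{-5/2}$.
\end{enumerate}
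\end{remark}

\subsection{A matching lower bound}\label{sec:lb}
We consider deterministic methods that know the dimensions and the constants in Assumption~\ref{ass}, and learn about $h,p,q$ through an oracle. A call at $(x,y)$ with a parameter $\gamma>0$ returns $h(x,y)$, $\nabla h(x,y)$, $\prox_{\gamma p}(x)$ and $\prox_{\gamma q}(y)$. The queries and the output may be arbitrary functions of the earlier answers. The following theorem is proved in Subsection~\ref{pf:lb}.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c_0>0$ with the following property. Fix $\nu\in(0,1]$, $L,M,\Delta>0$ and $D\ge1$, with $M\ge L$ if $\nu=1$, and let $\epsilon>0$ be sufficiently small in terms of these data. For every deterministic method, there is an instance satisfying Assumption~\ref{ass} with $L_x=L_{xy}=L$ and $(x^0,y^0)=0$ on which the method needs at least
\begin{equation}\label{eq:lower}
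c_0\,\frac{L\Delta}{\epsilon^2}\Big(\frac{M^2D^{1+\nu}L^{1-\nu}}{\epsilon^{3-\nu}}\Big)^{\frac1{1+3\nu}}
\end{equation}
oracle calls to output an $\epsilon$-stationary point. In this instance, $p$ and $q$ are indicator functions of compact convex sets.
\end{theorem}

\begin{remark}
\begin{enumerate}[label=(\roman*)]
\item Taking $L=\min\{L_x,L_{xy},M\}$ shows that the exponent in Theorem~\ref{thm:main} is optimal for all positive values of the constants. If $\nu<1$ and $L_{xy}\ge L_x$, take $L=L_x$. Then~\eqref{eq:main} and~\eqref{eq:lower} differ, for small $\epsilon$, by a factor that depends only on $\nu$.
\item The feasible sets are accessed through projections, and these are counted, as in the operation complexity of~\cite{kmz}. The lower bound of~\cite{pzl} for $\nu=1$ holds even when the sets are known. That paper also gives sharper bounds for smooth constrained problems with $\Delta\ll\epsilon D$. We make no optimality claim in that regime or for randomized methods.
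\end{enumerate}
\end{remark}

\section{Proof of the main results}\label{sec:proofs}
We prove Theorems~\ref{thm:acc}--\ref{thm:lower} in turn.

\subsection{Proof of the main result in Subsection~\ref{sec:acc}}\label{pf:acc}
Let $\beta\ge L_x$ and $(x,y)\in\X\times\Y$. Strong convexity and strong concavity give
\begin{equation}\label{eq:growth}
\frac\beta2\norm{x-x(y)}^2\le S(x,y),\qquad \frac\lambda2\norm{y-y^*}^2\le\psi(y^*)-\psi(y).
\end{equation}
For primal and dual residuals $e_x,e_y$ at $(x,y)$, they also give
\begin{equation}\label{eq:resbound}
S(x,y)\le\frac{\norm{e_x}^2}{2\beta},\qquad E(x,y)=\psi(y^*)-G(x,y)+2S(x,y)\le\frac{\norm{e_x}^2}\beta+\frac{\norm{e_y}^2}{2\lambda},
\end{equation}
where we used $\psi(y^*)\le G(x,y^*)\le G(x,y)+\norm{e_y}^2/(2\lambda)$.

\begin{lemma}\label{lem:pot}
Let $\beta\ge L_x$ and $V_k=E(x_k,y_k)+\frac\lambda2\norm{v_k-y^*}^2$. Every completed iteration of Algorithm~\ref{alg:acc} satisfies $V_{k+1}\le(1-\theta_k)V_k+\theta_k\delta/2$.
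\end{lemma}
\begin{proof}
Write $\theta=\theta_k\le1/2$, $S_k=S(x_k,y_k)$ and $S'=S(x_{k+1},y_k)$. Let $x'=P_w^3(x_k)$ and $a=\norm{x_k-x(w)}$. By contraction, $\norm{x_{k+1}-x'}\le3a/16$ and $\norm{x_{k+1}-x_k}\ge15a/16$. Hence~\eqref{eq:pres} provides a primal residual at $(x_{k+1},y_{k+1})$ of norm at most $\norm{g_x}+\beta\norm{x_{k+1}-x_k}/5$. By~\eqref{eq:growth}, $\beta\norm{x_{k+1}-x_k}^2\le4(S'+S_k)$. Since $8/25\le1-\theta$, it follows from~\eqref{eq:resbound} that
\begin{equation}\label{eq:track}
2S_{k+1}\le\frac2\beta\norm{g_x}^2+\frac{2\beta}{25}\norm{x_{k+1}-x_k}^2\le\frac2\beta\norm{g_x}^2+(1-\theta)(S'+S_k).
\end{equation}

Let $\ell$ be obtained from $G(x_{k+1},\cdot)$ by linearizing $h(x_{k+1},\cdot)$ at $w$. Concavity of $h(x_{k+1},\cdot)$ yields
\[
\ell(y^*)\ge\psi(y^*),\qquad \ell(y_k)\ge\psi(y_k)+S',\qquad G(x_{k+1},y_{k+1})\ge\ell(y_{k+1})-\ip{g_y}{y_{k+1}-w}.
\]
The point $v_{k+1}$ maximizes the $(\lambda/\theta)$-strongly concave function $\ell-\frac{(1-\theta)\lambda}{2\theta}\norm{\cdot-v_k}^2$. Comparing it with $y^*$, we get
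\[
\theta\ell(v_{k+1})\ge\theta\psi(y^*)+\frac\lambda2\norm{v_{k+1}-y^*}^2+\frac{(1-\theta)\lambda}2\big(\norm{v_{k+1}-v_k}^2-\norm{v_k-y^*}^2\big).
\]
Also $\ell(y_{k+1})\ge(1-\theta)\ell(y_k)+\theta\ell(v_{k+1})$. Inserting these bounds into the identity for $E$ in~\eqref{eq:resbound} gives
\begin{align*}
V_{k+1}\le{}&(1-\theta)\Big(\psi(y^*)-\psi(y_k)-S'+\frac\lambda2\norm{v_k-y^*}^2\Big)\\
&+2S_{k+1}+\ip{g_y}{y_{k+1}-w}-\frac\lambda4\norm{v_{k+1}-v_k}^2.
\end{align*}
The claim now follows from~\eqref{eq:track} and~\eqref{eq:ls}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:acc}]
All iterates are feasible because $\Y$ is convex. Write $\N=\N(\beta,\lambda,\delta)$ and $\rho=\norm{v_{k+1}-v_k}$, so that $\norm{y_{k+1}-w}=\theta\rho$. Suppose that $\theta\le1/(16\N)$. Then $2\norm{g_x}^2/\beta\le2L_{xy}^2\theta^2\rho^2/\beta\le\lambda\rho^2/8$. Since $8^{1+\nu}2^{1-\nu}\le16^{1+3\nu}$, we also have $M^2\theta^{1+3\nu}\le(\lambda/8)^{1+\nu}(\delta/2)^{1-\nu}$, and therefore
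\[
\ip{g_y}{y_{k+1}-w}\le M(\theta\rho)^{1+\nu}\le\Big(\frac{\lambda\rho^2}8\Big)^{\frac{1+\nu}2}\Big(\frac{\theta\delta}2\Big)^{\frac{1-\nu}2}\le\frac{\lambda\rho^2}8+\frac{\theta\delta}2.
\]
So~\eqref{eq:ls} holds, whatever the value of $\beta$. Hence $\theta\ge1/(32\N)$ throughout. There are at most $\log_2(16\N)$ halvings and $160\N+1$ iterations, each of which takes $O(1)$ operations.

If $\beta\ge L_x$ and $E(x_0,y_0)\le32\delta$, then $V_0\le64\delta$ by~\eqref{eq:growth}. Lemma~\ref{lem:pot} bounds the final value of $V$ by $64e^{-5}\delta+\delta/2\le\delta$.
\end{proof}

\subsection{Proof of the main result in Subsection~\ref{sec:ar}}\label{pf:ar}
Let $G_j,\psi_j,E_j$ correspond to $Q=Q_j$, and put $\tau=\sqrt{\mu\delta}$. Then $\sqrt{\lambda_j\delta_j}=\tau/(j+1)^2$, and $\nabla\omega_j$ is $\lambda_j$-Lipschitz.

\begin{lemma}\label{lem:bias}
If $\beta\ge L_x$, then $E_j(x_j,y_j)\le\delta_j$ and $\norm{\nabla\omega_j(y_j)}\le7\tau$ for every index $j$ reached by Algorithm~\ref{alg:ar}.
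\end{lemma}
\begin{proof}
By~\eqref{eq:resbound}, the input point has $E_0\le\norm r_*^2$. Repeated use of Theorem~\ref{thm:acc} gives $E_0(x_0,y_0)\le\delta$. Passing from $Q_{j-1}$ to $Q_j$ leaves $S$ and $\psi(y_{j-1})$ unchanged and does not increase $\max\psi$. By induction,
\[
E_j(x_{j-1},y_{j-1})\le\delta_{j-1}\le32\delta_j,
\]
and Theorem~\ref{thm:acc} gives $E_j(x_j,y_j)\le\delta_j$.

By~\eqref{eq:growth}, both $y_{j-1}$ and $y_j$ lie within $\sqrt{\delta_{j-1}/\lambda_{j-1}}$ of the maximizer of $\psi_j$. Thus $\lambda_j\norm{y_j-y_{j-1}}\le4\tau/j^2$. Since $\nabla\omega_j(y_{j-1})=\nabla\omega_{j-1}(y_{j-1})$, we obtain $\norm{\nabla\omega_j(y_j)}\le\sum_{i\ge1}4\tau/i^2\le7\tau$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ar}]
The definition of $\hat y$ gives $\nabla_yh(\hat x,y_j)\in\partial Q_j(\hat y)$. Hence $g_y$ is a dual residual of $G_j$ at $(\hat x,\hat y)$, and $g_y-\nabla\omega_j(\hat y)$ is one of $G_0$. Together with~\eqref{eq:pres}, this shows that $e$ is a residual.

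Put $\N=\N(\beta,\mu,\delta)$ and $\rho=\norm{\hat y-y_j}$. We have $L_{xy}^2\le\N^2\beta\mu$ and $M\le\N^2\mu^\nu\tau^{1-\nu}$. So if $2^j\ge8\N^{2/\nu}$, then $L_{xy}^2\le\beta\lambda_j/8$ and
\[
M\rho^\nu\le(\lambda_j\rho/8)^\nu\tau^{1-\nu}\le\lambda_j\rho/8+\tau,
\]
and~\eqref{eq:stop} holds. The loop therefore has $O_\nu(1+\log\N)$ iterations. Direct substitution gives
\[
\N(\beta,\lambda_j,\delta_j)\le1+2^{-\nu j/2}(j+1)^4\N,
\]
so the loop takes $O_\nu(\N)$ operations by Theorem~\ref{thm:acc}. Each call in step 1 takes $O(\N)$ operations. This proves the operation bound.

Now let $\beta\ge L_x$, and let $j$ be the last index. By contraction, \eqref{eq:growth} and Lemma~\ref{lem:bias}, $\norm{\hat x-x_j}\le\frac32\sqrt{2\delta_j/\beta}$. Since $\norm{e_x}\le\norm{g_x}+\beta\norm{\hat x-x_j}$, the test~\eqref{eq:stop} yields
\begin{equation}\label{eq:ex}
\norm{e_x}^2/\beta\le\lambda_j\rho^2/4+9\delta_j.
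\end{equation}
By strong concavity of $G_j(\hat x,\cdot)$, the inequality $G_j(\hat x,y_j)\ge\psi_j(y_j)$, and~\eqref{eq:resbound},
\[
\frac{\lambda_j}2\rho^2-\norm{g_y}\rho\le G_j(\hat x,\hat y)-G_j(\hat x,y_j)\le\frac{\norm{e_x}^2}{2\beta}+\delta_j.
\]
With~\eqref{eq:stop} and~\eqref{eq:ex}, this becomes $\lambda_j\rho^2\le4\tau\rho+22\delta_j$. Multiplying by $\lambda_j$ and using $\lambda_j\delta_j\le\tau^2$, we find $\lambda_j\rho\le8\tau$. Consequently $\norm{e_x}^2/\beta\le25\delta$, $\norm{g_y}\le2\tau$ and $\norm{\nabla\omega_j(\hat y)}\le15\tau$. Thus $\norm e_*^2\le(25+17^2)\delta=314\delta$.
\end{proof}

\subsection{Proof of the main result in Subsection~\ref{sec:pp}}\label{pf:pp}
We work under the hypotheses of Theorem~\ref{thm:main}. By the optimality conditions in step 2 and the correction in step 8, each call to Algorithm~\ref{alg:ar} receives a valid residual. If $\beta\ge L_x$, both tests in step 5 pass, by Theorem~\ref{thm:ar} and Assumption~\ref{ass}(iii). If $\hat D\ge D$, step 6 causes no restart. Hence
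\begin{equation}\label{eq:range}
\mu\le\epsilon\le\beta\le2L_x,\qquad 1\le\hat D\le2D.
\end{equation}
The product $\beta\hat D$ doubles from one run to the next, so there are $O(\log Z)$ runs.

An iteration that reaches step 7 has $\norm{e_x},\norm{e_y}\le\epsilon/8$ and $\mu\norm{y^{t+1}-y^0}\le\epsilon/4$. At $(x^{t+1},y^{t+1})$ we therefore have
\begin{equation}\label{eq:stat}
\dist(0,\nabla_xh+\partial p)\le\epsilon/8+2\beta\norm{d^t},\qquad \dist(0,\nabla_yh-\partial q)\le3\epsilon/8.
\end{equation}
In particular, any output is $\epsilon$-stationary. We call an iteration \emph{accepted} if it reaches step 8.

\begin{lemma}\label{lem:descent}
In any run, each accepted iteration has $\beta\norm{d^t}^2>4\bar\delta$, and the sum of $\beta\norm{d^t}^2$ over the accepted iterations is at most $2\Delta+\epsilon D$.
\end{lemma}
\begin{proof}
The first claim restates the failure of the test in step 7. Put $H_\mu=H-\frac\mu2\norm{y-y^0}^2$ and $\Phi_\mu=\max_yH_\mu(\cdot,y)\le\Phi$, and let $t$ be accepted. Adding~\eqref{eq:model} to the subgradient inequality for $p$ at $x^{t+1}$ gives
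\[
H_\mu(x^t,y^{t+1})-H_\mu(x^{t+1},y^{t+1})\ge\frac{3\beta}2\norm{d^t}^2-\ip{e_x}{d^t}\ge\beta\norm{d^t}^2-\frac{\norm{e_x}^2}{2\beta}.
\]
Strong concavity gives $\Phi_\mu(x^{t+1})\le H_\mu(x^{t+1},y^{t+1})+\norm{e_y}^2/(2\mu)$. Hence
\[
\Phi_\mu(x^t)-\Phi_\mu(x^{t+1})\ge\beta\norm{d^t}^2-\bar\delta/2\ge\beta\norm{d^t}^2/2.
\]
Moreover, concavity, \eqref{eq:stat} and $\frac\mu2\norm{y^{t+1}-y^0}^2\le\epsilon D/8$ imply
\[
\Phi(x^{t+1})\le H(x^{t+1},y^{t+1})+3\epsilon D/8\le\Phi_\mu(x^{t+1})+\epsilon D/2.
\]
Summing the descent inequalities up to $t$ and using this bound proves the second claim.
\end{proof}

\begin{lemma}\label{lem:init}
The residual computed in step 2 satisfies $\norm r_*^2/\bar\delta=O(Z^4)$.
\end{lemma}
\begin{proof}
Put $a=\norm{\hat x-x^0}$ and $s=\beta/(2L_x)\le1$. The definition of $\hat x$ gives
\[
p(\hat x)-p(x^0)+\ip{\nabla_xh(x^0,y^0)}{\hat x-x^0}\le-2\beta a^2.
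\]
By convexity of $p$ and Assumption~\ref{ass}(iii), every $y\in\Y$ then satisfies
\[
H(x^0+s(\hat x-x^0),y)-H(x^0,y)\le s(L_{xy}Da-2\beta a^2)+\frac{L_xs^2a^2}2\le s(L_{xy}Da-\beta a^2).
\]
By Assumption~\ref{ass}(iv), the last expression is at least $-\Delta$. Thus $\beta a\le L_{xy}D+\sqrt{2L_x\Delta}$, and $a=O(Z)$ because $\beta\ge\epsilon$. It follows that $\norm{r_x}\le L_xa+L_{xy}D=O(\epsilon Z^2)$. Also $\norm{r_y}\le MD^\nu\le\epsilon Z$, and $\beta/\mu=O(Z)$ by~\eqref{eq:range}. Now substitute into $\norm r_*^2/\bar\delta=64\epsilon^{-2}(\norm{r_x}^2+(\beta/\mu)\norm{r_y}^2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:descent} every run is finite, so the algorithm stops, and its output is $\epsilon$-stationary. Fix a run and put $\N=\N(\beta,\mu,\bar\delta/314)$. By~\eqref{eq:range} and $\frac12\le\frac{1+\nu}{1+3\nu}\le1$,
\[
\N=O\Big(1+L_{xy}\sqrt{\hat D/(\beta\epsilon)}+K\sqrt{\hat D/D}\Big).
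\]
The condition $\epsilon\le L_{xy}^2/L_x$ gives $K\ge\sqrt D$. Therefore
\[
\N=O\Big(K+\frac{L_{xy}\sqrt D}\epsilon\Big)\qquad\text{and}\qquad\N=O\bigg(K\sqrt{\frac{L_x\hat D}{\beta D}}\bigg).
\]
By Theorem~\ref{thm:ar} and Lemma~\ref{lem:init}, step 2 and the first iteration of the run take $O_\nu(\N\log Z)$ operations. Summed over the $O(\log Z)$ runs, this gives the second term of~\eqref{eq:main}.

Every other iteration follows an accepted iteration $t$, and starts with
\[
\norm r_*^2\le2\bar\delta+8\beta\norm{d^t}^2\le9\beta\norm{d^t}^2.
\]
Since $\beta\norm{d^t}^2/\bar\delta>4$, Theorem~\ref{thm:ar} bounds its cost by $O_\nu(\N\beta\norm{d^t}^2/\bar\delta)$. By Lemma~\ref{lem:descent}, these iterations of the run together cost
\[
O_\nu\Big(\N\,\frac{\beta(\Delta+\epsilon D)}{\epsilon^2}\Big)=O_\nu\bigg(K\,\frac{L_x(\Delta+\epsilon D)}{\epsilon^2}\sqrt{\frac{\beta\hat D}{L_xD}}\bigg).
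\]
The product $\beta\hat D$ doubles between runs and never exceeds $4L_xD$. Summing the resulting geometric series gives the first term of~\eqref{eq:main}.
\end{proof}

\subsection{Proof of the main result in Subsection~\ref{sec:lb}}\label{pf:lb}
The proof uses several known devices: zero-chains and adversarial rotations~\cite{ny,cdhs}, dual chains placed between primal coordinates~\cite{ltzj,zygkh}, and a smoothed minimum as the hard H\"older function~\cite{guzman}. The idea of a norm constraint that turns out to be inactive at nearly stationary points comes from~\cite{zxs}.

The new ingredient is a dyadic recursion, reminiscent of reversible pebbling~\cite{bennett}. Informally, each dyadic interval $I$ is a task with a start variable $s_I$ and a completion variable $d_I$. A task can be completed by completing its two halves or by crossing a dual chain of length $|I|$, and either way takes $|I|$ calls. A constraint limits the number of tasks whose halves contribute to the objective, which keeps the initial gap small. A weighting loads essentially one dual chain per level, which keeps the H\"older constant small.

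The symbols introduced below are local to this subsection, and $C$ denotes absolute constants.

\paragraph{Primal variables.}
Fix integers $J,T\ge1$ and a real $R>0$ with $R^2\ge J+1$. For $0\le j\le J$, level $j$ is the family $\mathcal D_j$ of intervals $I=[a_I,b_I]\subseteq[0,T2^J]$ with length $|I|=2^j$ and $a_I\in2^j\mathbb Z$. The children of an interval at a level $j\ge1$ are its two halves. Level $J$ consists of the $T$ roots, and level $0$ of the leaves. Let $x=(s_I,d_I)_I$ and
\[
\bar\X=\Big\{x:\ 0\le s_I\le2,\ 0\le d_I\le1\text{ for all }I,\ \ \sum_I(s_I-1)_+^2\le R^2\Big\}.
\]
We attach three factors to each $I$.
\begin{itemize}
\item $A_I=(s_{I'}-1)_+^2$ if $I$ has parent $I'$, and $A_I=1$ if $I$ is a root.
\item $B_I=d_{I^-}^2$, where $I^-=[a_I-|I|,a_I]$, if $I$ is a right child or a root with $a_I>0$. Otherwise $B_I=1$.
\item $F_I=d_{I''}^2$ if $I$ has right child $I''$, and $F_I=s_I^2/4$ if $I$ is a leaf.
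\end{itemize}
Set
\[
f(x)=-\sum_IA_I\Big\{B_I\big[s_I(1-d_I^2)+3d_I^2\big]+F_Id_I\Big\}.
\]
On $\bar\X$, the three factors and the square bracket are nonnegative and nondecreasing in every coordinate, and the expression in braces is at most $4$. Let $\Sigma_I$ be the sum of $s_{I'}^2$ over the intervals $I'$ at the level of $I$ with $a_{I'}>a_I$. Put
\[
\sigma_I=s_I^2-d_I/2,\qquad \chi_I=s_I^2\exp(-\Sigma_I).
\]

\paragraph{Dual variables.}
Each $I$ has a block $(y_{I,0},\ldots,y_{I,|I|+1})$, which we describe by
\[
w_I=y_{I,0},\qquad u_{I,k}=\frac{\sqrt{|I|}}R\,y_{I,k}\quad(1\le k\le|I|),\qquad z_I=u_{I,|I|+1}=\frac{y_{I,|I|+1}}R.
\]
With an absolute constant $\kappa\ge1$ to be fixed in Lemma~\ref{lem:stat}, let
\[
\bar\Y=\{y:\ \norm y\le\kappa R^2,\ \ 0\le z_I\le w_I\le\kappa,\ \ z_I\le u_{I,k}\le\kappa\ \text{ for all }I,k\}.
\]
Put $\eta=1/100$ and $\gamma_I=\eta/(|I|+2)$. Define
\begin{align*}
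\phi_I(u)&=\min\Big\{\sum_{k=1}^{|I|+1}\pi_k(u_k+k\gamma_I)+\frac{\gamma_I}2\norm\pi^2:\ \pi\ge0,\ \sum_k\pi_k=1\Big\},\\
\Psi(v)&=\max\Big\{\ip\xi v-\frac\eta2\norm\xi^2:\ \xi\ge0,\ \norm\xi\le7\Big\},\qquad
g(y)=\sum_{j=0}^J\Psi\big((w_I-\phi_I(u_I))_{I\in\mathcal D_j}\big).
\end{align*}
The function $\phi_I$ is concave and satisfies $\min_ku_k\le\phi_I(u)\le\min_ku_k+\eta$. Its gradient is the minimizer $\pi_I$, which is $\gamma_I^{-1}$-Lipschitz in $u$. The function $\Psi$ is convex, nonnegative and nondecreasing, and it vanishes when $v\le0$. Its gradient is the projection of $v_+/\eta$ onto the ball of radius $7$. We write $\xi^j=(\xi_I)_{I\in\mathcal D_j}$ for this gradient at level $j$. Thus $g$ is convex, and
\[
\bar h(x,y)=f(x)+\sum_I\big[\sigma_Iz_I+\chi_I(w_I-z_I)\big]-g(y)
\]
is continuously differentiable on the whole space and concave in $y$.

\begin{lemma}\label{lem:mask}
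Let $x\in\bar\X$, and let primes denote derivatives in a direction $v$ in the variables $(s_I)_{I\in\mathcal D_j}$. Then
\[
\sum_{I\in\mathcal D_j}\chi_I\le5,\qquad\sum_{I\in\mathcal D_j}|\chi_I'|\le C\norm v,\qquad\sum_{I\in\mathcal D_j}|\chi_I''|\le C\norm v^2.
\]
\end{lemma}
\begin{proof}
All sums are over $\mathcal D_j$. We have $a\le5(1-e^{-a/2})$ for $a\in[0,4]$. Taking $a=s_I^2$ and telescoping gives $\sum s_I^2e^{-\Sigma_I/2}\le5$. By the Cauchy--Schwarz inequality, $\sum s_I|v_I|e^{-\Sigma_I/2}\le\sqrt5\norm v$. Next, $|\Sigma_I'|\le2\sqrt{\Sigma_I}\norm v$ and $|\Sigma_I''|\le2\norm v^2$. Hence the $i$th derivative of $e^{-\Sigma_I}$ has absolute value at most $Ce^{-\Sigma_I/2}\norm v^i$ for $i=0,1,2$. The product rule completes the proof.
\end{proof}

The central step is to show that every nearly stationary point has completed all the roots.

\begin{lemma}\label{lem:stat}
There are absolute constants $\kappa\ge1$ and $c\in(0,1/100]$ such that every $c$-stationary point of $\min_{\bar\X}\max_{\bar\Y}\bar h$ has $d_I=1$ for all roots $I$.
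\end{lemma}
\begin{proof}
Let $(x,y)$ be $c$-stationary with $c\le1/100$. Then $\ip{\nabla_x\bar h}v\ge-c\norm v$ for every feasible primal direction $v$, and $\ip{\nabla_y\bar h}v\le c\norm v$ for every feasible dual direction $v$.

\emph{Step 1: $w_I-z_I\le7\eta$ for all $I$.} On $\bar\Y$ we have $z_I\le\phi_I(u_I)\le z_I+\eta$. If $\xi_I>0$, then $w_I>\phi_I(u_I)\ge z_I\ge0$. So $-\xi^j$ is a feasible direction for $(w_I)_{I\in\mathcal D_j}$. Since $\partial_{w_I}\bar h=\chi_I-\xi_I$, Lemma~\ref{lem:mask} gives $\norm{\xi^j}\le5+c\le6$. The projection defining $\xi^j$ is thus inactive, and $w_I-\phi_I(u_I)\le\eta\xi_I\le6\eta$.

\emph{Step 2: a bound on $z$.} By the monotonicity of the terms of $f$,
\begin{equation}\label{eq:dd}
\partial_{d_I}\bar h\le-A_I(2B_Id_I+F_I)-z_I/2.
\end{equation}
Increasing each $d_I<1$ at rate $z_I$ is feasible. Hence $\norm{(z_I)_{I:\,d_I<1}}\le2c$.

Now let $\mathcal B=\{I:d_I=1,\ \sigma_I>0\}$. For $I\in\mathcal B$ we have $s_I>1/2$ and
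\[
\partial_{s_I}\bar h=2s_Iz_I+\partial_{s_I}f+\partial_{s_I}\sum_{I'}\chi_{I'}(w_{I'}-z_{I'}).
\]
Because $d_I=1$, we have $|\partial_{s_I}f|\le A_I$ if $I$ is a leaf, and $|\partial_{s_I}f|\le16(s_I-1)_+$ otherwise. The $A_I$ of the leaves lie in $[0,1]$ and sum to at most $2R^2$. So the second terms form a vector of norm at most $18R$. By Step 1 and Lemma~\ref{lem:mask}, the third terms form a vector of norm at most $C\sqrt{J+1}\le CR$. Decreasing each $s_I$, $I\in\mathcal B$, at rate $z_I$ is feasible, and this yields $\norm{(z_I)_{I\in\mathcal B}}\le c+(18+C)R$. Altogether,
\begin{equation}\label{eq:z}
\norm{(z_I)_{I:\,\sigma_I>0}}\le C_1R,
\end{equation}
where the absolute constant $C_1$ does not depend on $\kappa$. We now fix $\kappa=4(C_1+2)$ and $c=\min\{1/100,1/(4\kappa)\}$.

\emph{Step 3: $\sum_I(s_I-1)_+^2<R^2$.} Suppose that equality holds. Since $(\sigma_I)_+\ge(s_I-1)_+$, we get $\norm{\sigma_+}\ge R$. By~\eqref{eq:z}, Step 1, Lemma~\ref{lem:mask} and $g\ge0$,
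\[
\bar h(x,y)-f(x)\le C_1R\norm{\sigma_+}+35\eta(J+1)\le(C_1+1)R\norm{\sigma_+}.
\]
Let $\zeta=(C_1+2)R\,\sigma_+/\norm{\sigma_+}$, and let $y'$ be the point with $w_I=u_{I,k}=z_I=\zeta_I$ for all $I,k$. Then $\zeta_I\le\kappa$ because $\sigma_I\le4$, and $\norm{y'}^2=(1+2R^2)\norm\zeta^2\le\kappa^2R^4$. So $y'\in\bar\Y$. Also $g(y')=0$, and hence $\bar h(x,y')-f(x)=(C_1+2)R\norm{\sigma_+}$. By concavity and stationarity,
\[
R^2\le\bar h(x,y')-\bar h(x,y)\le c\norm{y'-y}\le2c\kappa R^2\le R^2/2,
\]
which is impossible.

\emph{Step 4: $A_I=B_I=1$ implies $d_I=1$.} We use induction on the level. Suppose that $A_I=B_I=1$ and $d_I<1$. By~\eqref{eq:dd}, $2d_I+F_I+z_I/2\le c$. For $I'\ne I$, the weight $\chi_{I'}$ is nonincreasing in $s_I$, and $w_{I'}\ge z_{I'}$. Therefore
\[
\partial_{s_I}\bar h\le-(1-d_I^2)+4z_I+4(w_I-z_I)\le-1+c^2+8c+28\eta<-c.
\]
So increasing $s_I$ is infeasible, and Step 3 forces $s_I=2$. If $I$ is a leaf, then $F_I=1$. Otherwise both children have $A=1$. The left child has $B=1$, so it has $d=1$ by induction. Then the right child has $B=1$, so it also has $d=1$, and again $F_I=1$. Both cases contradict $F_I\le c$.

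Applying Step 4 to the roots from left to right proves the lemma.
\end{proof}

\begin{lemma}\label{lem:reg}
For an absolute constant $C_2$, the function $\bar h$ satisfies Assumption~\ref{ass}(iii) and~(iv) on $\bar\X\times\bar\Y$, with starting point $0$ and with
\[
L_x=L_{xy}=C_2,\qquad M=C_2\Big((J+1)^{\frac{1-\nu}2}+\frac{2^{J(1+3\nu)/2}}{R^{1+\nu}}\Big),\qquad\Delta=4T+8R^2.
\]
\end{lemma}
\begin{proof}
We have $\bar h(0,y)=-g(y)\le0$ and $\bar h(x,0)=f(x)\ge-4\sum_IA_I\ge-4T-8R^2$. This gives the value of $\Delta$.

Each term of $f$ involves a bounded number of coordinates and has a $C$-Lipschitz gradient on $\bar\X$, and each coordinate occurs in a bounded number of terms. So $\nabla f$ is $C$-Lipschitz. The coupling sum in $\bar h$ splits over the levels, and its coefficients $z_I$ and $w_I-z_I$ lie in $[0,\kappa]$. By Lemma~\ref{lem:mask}, its Hessian in $x$ has norm at most $C\kappa$. The same lemma bounds the Jacobian of $x\mapsto(\sigma,\chi)$ by $C$, and $y\mapsto(z,w-z)$ is $C$-Lipschitz because $R\ge1$. This gives $L_x$ and $L_{xy}$.

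Since $\bar h+g$ is affine in $y$, it remains to treat $\nabla g$. Take two dual points, let $\rho_j$ be the distance between their level-$j$ parts, and mark quantities at the second point with a tilde. At level $j$, the map from a block to $u_I$ has norm at most $G_j=2^{j/2}/R$. Using $\min\{1,a\}\le a^\nu$, we get
\begin{align*}
\norm{\xi^j-\tilde\xi^j}&\le\min\{14,(1+G_j)\rho_j/\eta\}\le C\big((1+G_j)\rho_j\big)^\nu,\\
\norm{\pi_I-\tilde\pi_I}&\le\min\{2,G_j\rho_j/\gamma_I\}\le C(2^jG_j\rho_j)^\nu\qquad(I\in\mathcal D_j).
\end{align*}
The derivatives of $g$ in $w_I$ and $u_I$ are $\xi_I$ and $-\xi_I\pi_I$, where $\norm{\pi_I}\le1$ and $\norm{\xi^j}\le7$. So the level-$j$ parts of the two gradients differ by at most
\[
(1+G_j)\norm{\xi^j-\tilde\xi^j}+7G_j\max_{I\in\mathcal D_j}\norm{\pi_I-\tilde\pi_I}\le C\Big(1+\frac{2^{j(1+3\nu)/2}}{R^{1+\nu}}\Big)\rho_j^\nu.
\]
Take the Euclidean norm over $j$. For the first summand use $\sum_j\rho_j^{2\nu}\le(J+1)^{1-\nu}(\sum_j\rho_j^2)^\nu$, and for the second sum the geometric series. This gives $M$.
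\end{proof}

We next give each coordinate a \emph{label}. The label of $s_I$ is $a_I$, that of $d_I$ is $b_I$, and that of $y_{I,k}$ is $a_I+\min\{k,|I|\}$. Let $W_t$ be the subspace of pairs $(x,y)$ that vanish on all coordinates with label at least $t$.

\begin{lemma}\label{lem:chain}
Let $t\ge0$ be an integer and $(x,y)\in W_t$. Then $\nabla\bar h(x,y)\in W_{t+1}$, and the projection of $(x,y)$ onto $\bar\X\times\bar\Y$ lies in $W_t$.
\end{lemma}
\begin{proof}
We check each type of coordinate whose label exceeds $t$.
\begin{itemize}
\item For $s_I$, we have $s_I=d_I=0$, so $\partial_{s_I}\bar h=-A_IB_I$. If $I$ is a left child, the start variable of its parent has label $a_I$, so $A_I=0$. Otherwise $d_{I^-}$ has label $a_I$, so $B_I=0$.
\item For $d_I$, we have $d_I=z_I=0$, so $\partial_{d_I}\bar h=-A_IF_I$. The variable defining $F_I$ has label $b_I$ or $b_I-1$. Both are at least $t$, so $F_I=0$.
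\item For $w_I$, the variable $s_I$ and the whole block of $I$ vanish. Hence $\chi_I=\xi_I=0$.
\item For $y_{I,k}$ with $k\ge1$, the derivative of $g$ is a multiple of $\xi_I\pi_{I,k}$. If $a_I\ge t$, the block vanishes and $\xi_I=0$. Otherwise $k_0=t-a_I$ satisfies $1\le k_0<k$ and $u_{I,k_0}=u_{I,k}=0$. The minimizer has the form $\pi_{I,i}=(\vartheta-u_{I,i}/\gamma_I-i)_+$ for a scalar $\vartheta$. So $\pi_{I,k}>0$ would give $\pi_{I,k_0}>1$, and therefore $\pi_{I,k}=0$.
\item The coordinate $z_I$ also has the coefficient $\sigma_I-\chi_I$ in the coupling sum. This vanishes, since $b_I>t$ implies $d_I=\Sigma_I=0$.
\end{itemize}
For the second claim, note that $z_I$ has the largest label in its block. Hence setting all coordinates with label at least $t$ to zero maps $\bar\X\times\bar\Y$ into itself. It does not increase the distance to $(x,y)$, so it fixes the projection.
\end{proof}

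\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Set
\[
\alpha=\frac\epsilon c,\quad r=\frac{2C_2\alpha}L,\quad R^2=\frac D{2\kappa r},\quad T=\Big\lfloor\frac\Delta{8\alpha r}\Big\rfloor,\quad N=\Big(\frac{Mr^\nu R^{1+\nu}}{2C_2\alpha}\Big)^{\frac2{1+3\nu}},\quad J=\lfloor\log_2N\rfloor.
\]
Up to absolute constant factors, $N$ equals $(M^2D^{1+\nu}L^{1-\nu}/\epsilon^{3-\nu})^{1/(1+3\nu)}$. As $\epsilon\to0$, the numbers $J$, $R^2$ and $T$ grow like $\log(1/\epsilon)$, $\epsilon^{-1}$ and $\epsilon^{-2}$. For small $\epsilon$ we thus have
\begin{equation}\label{eq:small}
J,T\ge1,\qquad J+1\le R^2\le T/2,\qquad L\big(r\sqrt{J+1}\big)^{1-\nu}\le M.
\end{equation}
When $\nu=1$, the last condition is the hypothesis $M\ge L$.

Let $U$ and $V$ be matrices with orthonormal columns, each with $T2^J+1$ more rows than columns. Define
\[
h(x,y)=\alpha r\,\bar h(U^\top x/r,V^\top y/r),
\]
and let $p$ and $q$ be the indicator functions of $rU\bar\X$ and $rV\bar\Y$. We verify Assumption~\ref{ass} from Lemma~\ref{lem:reg} and~\eqref{eq:small}. The dual diameter is at most $2\kappa R^2r=D$. The constants for $\nabla_xh$ are $C_2\alpha/r\le L$. The initial gap is at most $8T\alpha r\le\Delta$. The H\"older constant is at most
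\[
\frac L2\big(r\sqrt{J+1}\big)^{1-\nu}+\frac{C_2\alpha N^{(1+3\nu)/2}}{r^\nu R^{1+\nu}}\le M.
\]

Now simulate the method for at most $T2^J$ calls. Number its queries $t=0,1,\ldots$, and treat its output, if it produces one, as a final query. Give each column of $U$ and $V$ the label of its coordinate. When query $t$ is made, choose the columns with label $t$ to be orthonormal, orthogonal to the earlier columns, and orthogonal to the corresponding parts of queries $0,\ldots,t$. The number of rows permits this. At the end, choose any remaining columns in the same way.

The image of query $t$ under $(U^\top/r,V^\top/r)$ then lies in $W_t$. The projection of $x$ onto $rU\bar\X$ is $rU$ times the projection of $U^\top x/r$ onto $\bar\X$, and likewise for $y$. By Lemma~\ref{lem:chain}, the answer to query $t$ depends only on the columns with label at most $t$, which have already been chosen. So the simulation is well defined and coincides with the run of the method on the final instance.

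The image of an output produced after at most $T2^J$ calls lies in $W_{T2^J}$. It therefore has $d_I=0$ for the last root $I$. If the output were $\epsilon$-stationary, multiplying its residuals by $U^\top/\alpha$ and $V^\top/\alpha$ would show that the image is $c$-stationary for $\bar h$. This contradicts Lemma~\ref{lem:stat}. Hence the method needs more than $T2^J\ge\Delta N/(32\alpha r)$ calls, which proves~\eqref{eq:lower}.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{az} Z. Allen-Zhu. How to make the gradients small stochastically: even faster convex and nonconvex SGD. NeurIPS, 2018.
\bibitem{bennett} C. H. Bennett. Time/space trade-offs for reversible computation. \emph{SIAM J. Comput.} 18, 1989.
\bibitem{cdhs} Y. Carmon, J. C. Duchi, O. Hinder and A. Sidford. Lower bounds for finding stationary points I. \emph{Math. Program.} 184, 2020.
\bibitem{gn} A. Gasnikov and Yu. Nesterov. Universal fast gradient method for stochastic composite optimization problems. arXiv:1604.05275.
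\bibitem{guzman} C. Guzm\'an and A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. \emph{J. Complexity} 31, 2015.
\bibitem{jl} Y. Ji and G. Lan. High-order accumulative regularization for gradient minimization in convex programming. arXiv:2511.03723.
\bibitem{kmz} S. Ke, S. Mei and J. Zhang. Efficient parameter-free first-order methods for nonsmooth composite minimax optimization. arXiv:2609.25752.
\bibitem{kong} W. Kong and R. D. C. Monteiro. An accelerated inexact proximal point method for solving nonconvex-concave min-max problems. \emph{SIAM J. Optim.} 31, 2021.
\bibitem{loz} G. Lan, Y. Ouyang and Z. Zhang. Optimal and parameter-free gradient minimization methods for convex and nonconvex optimization. arXiv:2310.12139.
\bibitem{ltzj} H. Li, Y. Tian, J. Zhang and A. Jadbabaie. Complexity lower bounds for nonconvex-strongly-concave min-max optimization. NeurIPS, 2021.
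\bibitem{lin} T. Lin, C. Jin and M. I. Jordan. Near-optimal algorithms for minimax optimization. COLT, 2020.
\bibitem{ny} A. Nemirovski and D. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{nesterov} Yu. Nesterov. Universal gradient methods for convex optimization problems. \emph{Math. Program.} 152, 2015.
\bibitem{olr} D. M. Ostrovskii, A. Lowy and M. Razaviyayn. Efficient search of first-order Nash equilibria in nonconvex-concave smooth min-max problems. \emph{SIAM J. Optim.} 31, 2021.
\bibitem{pzl} S. Pan, T. Zheng and J. Li. Optimal deterministic first-order oracle complexity for nonconvex-concave minimax optimization. arXiv:2609.14235, version of December 2026.
\bibitem{pell} N. Pelleriti, M. Shiran, D. Mart\'inez-Rubio, M. Zimmer and S. Pokutta. Optimal gradient-norm minimization in non-Euclidean H\"older-smooth convex optimization. arXiv:2609.01122.
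\bibitem{rafique} H. Rafique, M. Liu, Q. Lin and T. Yang. Weakly-convex concave min-max optimization: provable algorithms and applications in machine learning. arXiv:1810.02060.
\bibitem{thek} K. K. Thekumparampil, P. Jain, P. Netrapalli and S. Oh. Efficient algorithms for smooth minimax optimization. NeurIPS, 2019.
\bibitem{wgy} Q. Wu, Z. Gu and J. Yang. Lower bounds for nonconvex-concave minimax optimization. arXiv:2609.14233.
\bibitem{zxs} M. Zhang, Z. Xu and A. M.-C. So. A single-loop method with optimal leading-order oracle complexity for optimization and game stationarity in nonconvex--concave minimax optimization. arXiv:2609.17973.
\bibitem{zygkh} S. Zhang, J. Yang, C. Guzm\'an, N. Kiyavash and N. He. The complexity of nonconvex-strongly-concave minimax optimization. UAI, 2021.
\end{thebibliography}
\end{document}
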